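# Target following from an arbitrary strictly feasible pair: sharp short-step bounds for symmetric and hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** C. B. Chua showed that the central path of a symmetric cone program of rank $r$ can be reached from any strictly feasible primal-dual pair in $O(\sqrt r\log(4\mu/\lambda_1))$ Newton steps. Here $\lambda_1\le\dots\le\lambda_r$ are the eigenvalues of the pair and $\mu$ is their mean. We prove that the central point with parameter $\hat\mu$ can be approximated in $O(1+\Gamma)$ steps, where
$$\Gamma=\sum_{i=1}^r\frac1{\sqrt i}\log^+\frac{\hat\mu}{2\lambda_i}+\sqrt r\,\log\Bigl(1+\frac{\|\sqrt{\lambda/\hat\mu}-\mathbf 1\|_2}{\sqrt r}\Bigr).$$
This is never of larger order than Chua's bound for the same task, and it can be smaller by a factor of order $\sqrt r$. The result holds on every hyperbolicity cone containing no line, given one gradient of the conjugate barrier. For every such cone, every starting pair and every $\hat\mu$, we construct a program on which all feasible short-step methods for the same barrier need $\Omega(\Gamma)-O(1)$ steps. We also extend Chua's bound to every cone with a logarithmically homogeneous self-concordant barrier. Given the same gradient, we prove a second bound for such cones in terms of an effective rank of the starting pair.

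*Mathematics Subject Classification.* 90C25; 90C51; 90C60.

*Key words and phrases.* Symmetric cone programming; hyperbolic programming; target-following algorithm; analytic centers; short-step methods; Riemannian distance.

## 1. Introduction

We study the convex conic program
$$\sup\Bigl\{\sum_{j=1}^m b_jy_j:\ \sum_{j=1}^m y_ja_j+x=c,\ x\in cl(K)\Bigr\}\tag{1.1a}$$
together with its dual
$$\inf\bigl\{\langle c,s\rangle:\ \langle a_j,s\rangle=b_j,\ 1\le j\le m,\ s\in cl(K^\sharp)\bigr\}.\tag{1.1b}$$
Here $K$ is an open convex cone, containing no line, in a Euclidean space, and $K^\sharp$ is the interior of its dual cone. The vectors $a_1,\dots,a_m$ form a basis of a subspace $L$.

We fix a logarithmically homogeneous self-concordant barrier $F$ for $K$, with parameter $\nu$. Its local norm is $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$, and the dual norm is $\|\cdot\|_x^*$. The duality map $x\mapsto x^\sharp=-\nabla F(x)$ is a bijection from $K$ to $K^\sharp$, whose inverse we write as $s\mapsto s^\flat$.

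Throughout, $(\hat x,\hat s)\in K\times K^\sharp$ is a given strictly feasible pair, and $\mu=\langle\hat x,\hat s\rangle/\nu$. Given $\hat\mu>0$ and $\beta\in(0,1)$, the task is to find a *$(\hat\mu,\beta)$-center*: a strictly feasible pair $(x,s)$ with
$$\|s-\hat\mu x^\sharp\|_x^*\le\beta\hat\mu .$$
Implied constants depend only on $\beta$, and $\log^+t=\max\{0,\log t\}$.

Target-following algorithms approach such a task through a sequence of intermediate goals. They originate in the work of S. Mizuno [13] on linear complementarity problems, and of B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial [10] on linear programming. C. B. Chua carried them over to semidefinite programming [2] and to symmetric cone programming [3].

For a symmetric cone of rank $r$ with $F=-\log\det$ and the trace inner product, we have $\nu=r$, $x^\sharp=x^{-1}$ and $s^\flat=s^{-1}$. The condition above then reads $\|\mathcal P_{x^{1/2}}s-\hat\mu e\|\le\beta\hat\mu$, where $\mathcal P$ is the quadratic representation. The main complexity result of [3], its Theorem 2, finds such a pair in
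$$O\Bigl(\sqrt r\Bigl(\log\frac{4\mu}{\lambda_1}+\Bigl|\log\frac\mu{\hat\mu}\Bigr|\Bigr)\Bigr)\tag{1.2}$$
Newton steps, where $\lambda_1$ is the least eigenvalue of $\mathcal P_{\hat x^{1/2}}\hat s$. (We keep the factor 4 of [3, Corollary 1], from which that theorem is deduced.) Efficient target-following algorithms for general cones are left open in the conclusion of [3].

The bound (1.2) charges as much for one small eigenvalue as for $r/2$ of them. In this paper we determine, for each starting pair in a symmetric or hyperbolicity cone, the order of the worst-case number of feasible short steps. We also obtain upper bounds for general cones.

### 1.1. Linear programming revisited

We first describe the idea informally for $K=\mathbb R^r_{++}$. Scale the variables so that $\hat x=\mathbf 1$, and put $\xi=\hat s/\hat\mu$.

Our targets are cost vectors rather than barrier weights. The center $x(w)$ of a target $w>0$ minimizes $\langle w,x\rangle-\sum_i\log x_i$ over the feasible region. Thus $x(\mathbf 1)=\hat x$, and we seek $x(\xi)$.

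The usual analysis allows $O(\sqrt r)$ Newton steps for a change of the target by a constant factor. We refine it using the inequality
$$\sum_i(w_i-x_i^{-1})(1-x_i)\le\sum_i(1-\sqrt{w_i})^2\qquad(x>0),$$
whose left side vanishes at $x=x(w)$. This lets us replace $\sqrt r$ by the Hellinger distance $\|\mathbf 1-\sqrt w\|_2$ of nearby targets.

Now let $\tau$ double repeatedly in $w_i=\xi_i/(\xi_i+\tau(1-\xi_i))$. For small $\tau$, only the coordinates with $\xi_i\lesssim\tau$ are far from 1. These stages should therefore cost about
$$\int_0^{1/2}\sqrt{\#\{i:\xi_i\le\tau\}}\,\frac{d\tau}\tau=\sum_{i=1}^r\bigl(\sqrt i-\sqrt{i-1}\bigr)\log^+\frac1{2\xi_i},\tag{1.3}$$
where $\xi_1\le\dots\le\xi_r$.

### 1.2. Extension to convex conic programming

For a general cone, the role of the squared Hellinger distance is played by a convex function on $cl(K^\sharp)$, defined in Section 2. The eigenvalue count in (1.3) also has a general counterpart, the *effective rank*
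$$n(t)=\max_{0\le\tau\le t}\ \tau\bigl\langle(\hat x+\tau\hat s^\flat)^\sharp,\hat s^\flat\bigr\rangle .$$
It is nondecreasing and at most $\nu$. For linear programming it equals $\sum_it/(t+\hat x_i\hat s_i)$.

**Theorem 1** (General cones). *Let $K$ and $F$ be as above.*

*(a) Given $\underline\lambda>0$ with $\hat s-\underline\lambda\hat x^\sharp\in cl(K^\sharp)$, a $(\hat\mu,\beta)$-center can be found in*
$$O\Bigl(\sqrt\nu\Bigl(\log\frac{2\mu}{\underline\lambda}+\Bigl|\log\frac\mu{\hat\mu}\Bigr|\Bigr)\Bigr)$$
*Newton steps.*

*(b) Given the vector $\hat s^\flat$, a $(\hat\mu,\beta)$-center can be found in*
$$O\Bigl(\int_0^\mu\sqrt{n(t)}\,\frac{dt}t+\sqrt\nu\Bigl(\log2\nu+\Bigl|\log\frac\mu{\hat\mu}\Bigr|\Bigr)\Bigr)$$
*Newton steps.*

A Newton step evaluates $\nabla F$ and $\nabla^2F$ at one point and factors one positive definite matrix of order $m$. In the first phase of (b) there are two points, and the order is $m+1$. For symmetric cones, part (a) with $\underline\lambda=\lambda_1$ is (1.2).

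### 1.3. Specialization to symmetric and hyperbolicity cones

Suppose now that $K$ is the hyperbolicity cone of a polynomial $p$ of degree $r$, and that $F=-\log p$, so that $\nu=r$; see Appendix A.2. We call this the *hyperbolic setting*. It includes all symmetric cones, with $p=\det$.

The *eigenvalues of the pair* $(\hat x,\hat s)$ are the roots $0<\lambda_1\le\dots\le\lambda_r$ of $t\mapsto p(\hat x-t\hat s^\flat)$. Their mean is $\mu$. For symmetric cones they are the eigenvalues of $\mathcal P_{\hat x^{1/2}}\hat s$. Put
$$\xi_i=\frac{\lambda_i}{\hat\mu},\qquad\eta=\Bigl(\sum_{i=1}^r(\sqrt{\xi_i}-1)^2\Bigr)^{1/2},$$
$$\Gamma_1=\sum_{i=1}^r\frac1{\sqrt i}\log^+\frac1{2\xi_i},\qquad\Gamma_2=\sqrt r\log\Bigl(1+\frac\eta{\sqrt r}\Bigr),\qquad\Gamma=\Gamma_1+\Gamma_2 .$$
The next two theorems are our main result.

**Theorem 2** (Upper bound). *In the hyperbolic setting, given $\hat s^\flat$, a $(\hat\mu,\beta)$-center can be found in $O(1+\Gamma)$ Newton steps. All primal iterates are strictly feasible, and every step has local norm at most $0.09$.*

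**Theorem 3** (Lower bound). *In the hyperbolic setting, let $\hat x\in K$, $\hat s\in K^\sharp$ and $\hat\mu>0$ be arbitrary. There is a program (1.1) with $m=1$, for which $(\hat x,\hat s)$ is strictly feasible, with the following property. Suppose that $x^0=\hat x,x^1,\dots,x^M$ are strictly feasible for (1.1a), that $\|x^{k+1}-x^k\|_{x^k}\le\kappa<1$ for all $k$, and that $x^M$ is the primal part of a $(\hat\mu,\beta)$-center. Then*
$$M\log\frac1{1-\kappa}\ \ge\ \frac\Gamma{10}-\frac\beta{\sqrt{1-\beta}} .$$

For symmetric cones the vector $\hat s^\flat=\hat s^{-1}$ is explicit. For other cones it minimizes $\langle\hat s,\cdot\rangle+F$ over $K$, a problem that does not involve the linear constraints. We treat it as part of the input.

Since $\sum_i\xi_i=r\mu/\hat\mu$, we have
$$\sqrt{\mu/\hat\mu}-1\ \le\ \eta/\sqrt r\ \le\ \sqrt{1+\mu/\hat\mu}.\tag{1.4}$$
Together with $\Gamma_1\le2\sqrt r\log^+(\hat\mu/\lambda_1)$, this shows that $1+\Gamma$ is never of larger order than (1.2). Two cases illustrate the gain.

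1. If $\hat\mu=\mu$ and only $k$ eigenvalues lie below $\mu/2$, then $\Gamma=O(\sqrt k\log(\mu/\lambda_1)+\sqrt r)$. For $k=1$ and $\log(\mu/\lambda_1)\ge\sqrt r$, this saves a factor of order $\sqrt r$.
2. If all but $k$ eigenvalues equal $\hat\mu$ and none exceeds $2\hat\mu$, then $\Gamma=O(\sqrt k\,(1+\log^+(\hat\mu/\lambda_1)))$, whatever the rank.

Theorem 3 concerns the worst program for a given pair. We can also compare $\Gamma$ with a lower bound for the program at hand. Let $(x^*,s^*)$ be the feasible pair with $s^*=\hat\mu(x^*)^\sharp$. Let $D$ be the sum of the Riemannian distances from $\hat x$ to $x^*$ in $K$ and from $\hat s$ to $s^*$ in $K^\sharp$, for the Hessian metrics of $F$ and its conjugate. Moving from $(\hat x,\hat s)$ to $(x^*,s^*)$ by primal-dual short steps takes $\Omega(D)$ steps [18].

**Theorem 4** (Comparison with the distance). *In the hyperbolic setting, every program (1.1) satisfies*
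$$\Gamma_1\le\sqrt{1+\log r}\;D\qquad\text{and}\qquad\Gamma_2\le3\sqrt{\lambda_r/\mu}\;D .$$

Hence the number of steps in Theorem 2 is $O(1+(\sqrt{\log2r}+\sqrt{\lambda_r/\mu})D)$, however small $\lambda_1$ may be. If $\hat\mu\ge\mu$, then by (1.4) it is also $O(\sqrt r+\sqrt{\log2r}\,D)$.

### 1.4. Comparison with existing iteration bounds

The closest earlier work is [2, 3]. The proof of [3, Lemma 7] raises the smallest weights first. The square root of their number appears in its length computation before being bounded by $\sqrt r$, and that computation suggested our term $\Gamma_1$. Our algorithm does not use the weighted barriers or triangular scalings of [3]. Theorem 1(a) is close to the classical auxiliary-path method of Yu. Nesterov and A. Nemirovski [16], whose usual bound has a further term $\sqrt\nu\log\nu$.

The task can also be treated as the minimization of the self-concordant function $\langle\hat s,\cdot\rangle/\hat\mu+F$ over the feasible region. If $\Delta$ is the initial gap in this function, the damped Newton method takes $O(1+\Delta)$ steps [16]. P. Dvurechensky and Yu. Nesterov [4, Theorem 6] obtain a bound of order $\sqrt{\Delta\log(\Delta D_0)}$ for large $\Delta$, where $D_0$ is the diameter of the initial sublevel set in the norm $\|\cdot\|_{\hat x}$.

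For a comparison, let $\xi_1=e^{-\sqrt r}$, split the other $\xi_i$ evenly between $1/2$ and $3/2$, and suppose that $\hat\mu\hat s^\flat$ is feasible. Then $\Delta=\sum_i(\xi_i-1-\log\xi_i)=\Theta(r)$ and $D_0\ge e^{\sqrt r}-1$. The bound (1.2) and the damped Newton bound have order $r$, and the bound of [4] has order at least $r^{3/4}$. In contrast, $\Gamma=\Theta(\sqrt r)$. More generally, Theorem 3 shows that no bound depending only on the starting pair and $\hat\mu$ can improve on the order of $1+\Gamma$ for a feasible short-step method.

Yu. Nesterov and M. Todd [18] proved that the primal-dual central path is within a factor $\sqrt2$ of a geodesic. Theorem 4 is a result of this kind for starting points off the path. Nesterov and Nemirovski [17] obtained a factor $O(\nu^{1/4})$ for primal central paths in bounded sets. Their comparison is with the primal distance alone, so it is not implied by ours.

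The parabolic target-space methods of Nesterov [15] and of M. E.-Nagy, Yu. Nesterov and P. R. Rigó [5] are a different form of target following, for linear programs and products of symmetric cones respectively.

Another line of work changes the barrier. Extending a construction of Y. T. Lee and A. Sidford [11], Z. Song and R. Zhang [20] give a barrier with parameter $O(m\log^2(2mr))$ for semidefinite programs. This has a different metric and central path, and it can give smaller counts when $m\ll r$. Theorem 3 places no restriction on such methods, or on long-step methods.

### 1.5. Organization of paper

Section 2 defines targets and bounds the separation between their centers. Section 3 gives the target-following algorithm and its analysis for a general cone. Section 4 chooses the targets and proves Theorems 1–4. The published facts that we use are stated in Appendix A.

## 2. Targets for convex conic programming

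### 2.1. Targets and centers

A *target* is an element $w\in K^\sharp$. Its *center* $x(w)$ is the minimizer of $\langle w,x\rangle+F(x)$ over $(\hat x+L)\cap K$. Among strictly feasible points it is characterized by
$$w-x(w)^\sharp\in L^\perp.\tag{2.1}$$
In particular, $x(\hat x^\sharp)=\hat x$ and $x(\hat s/\hat\mu)=x^*$.

The *separation* of two targets is
$$J(w,w')=\langle w'-w,\ x(w)-x(w')\rangle=\langle x(w')^\sharp-x(w)^\sharp,\ x(w)-x(w')\rangle .$$
It is symmetric, and it is nonnegative because $F$ is convex. For symmetric cones it is the divergence between the two centers that F. Permenter uses in [19].

### 2.2. The defect of a target

The separation depends on $L$. We bound it by a function that does not.

**Definition 1** (Defect). The *defect* of $w\in cl(K^\sharp)$ is
$$H(w)=\sup_{x\in K}\ \langle w-x^\sharp,\ \hat x-x\rangle .$$

Up to a linear term, this is the function that S. Fitzpatrick [6] associates with the monotone map $\nabla F$, evaluated at $(\hat x,-w)$.

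**Lemma 1.** *The function $H$ is convex, $H(\hat x^\sharp)=0$, and $0\le H(w)\le\nu+\langle w,\hat x\rangle$.*

*Proof.* It is a supremum of affine functions, and the choice $x=\hat x$ gives $H\ge0$. Monotonicity of $\nabla F$ gives $H(\hat x^\sharp)\le0$. Finally,
$$\langle w-x^\sharp,\hat x-x\rangle=\nu+\langle w,\hat x\rangle-\langle w,x\rangle-\langle x^\sharp,\hat x\rangle,\tag{2.2}$$
and the last two inner products are nonnegative. ∎

**Lemma 2.** *Let $w$ and $w'$ be targets.*

1. *If $2w-w'$ and $2w'-w$ lie in $cl(K^\sharp)$, then $J(w,w')\le H(2w-w')+H(2w'-w)$.*
2. *If $2w-\hat x^\sharp\in cl(K^\sharp)$, then $J(w,\hat x^\sharp)\le H(2w-\hat x^\sharp)$.*
3. *If $1\le\rho\le2$, then $J(w,\rho w)\le\nu$.*

*Proof.* Take $x=x(w)$ in the definition of $H(2w-w')$. By (2.1),
$$H(2w-w')\ge\langle w-w',\ \hat x-x(w)\rangle .$$
For $w'=\hat x^\sharp$ this is statement 2. Adding the same inequality with $w$ and $w'$ exchanged gives statement 1. For statement 3, (2.1) gives
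$$J(w,\rho w)=(\rho-1)\langle x(w)^\sharp,\ x(w)-x(\rho w)\rangle\le(\rho-1)\nu.\qquad∎$$

## 3. Target-following algorithms for convex conic programming

### 3.1. Approximating centers

Let $Ay=\sum_jy_ja_j$. For a strictly feasible $x$, put
$$\Pi_x=A\bigl(A^t\nabla^2F(x)A\bigr)^{-1}A^t,\qquad|g|_x=\langle g,\Pi_xg\rangle^{1/2}.$$
Equivalently, $|g|_x=\max\{\langle g,h\rangle:h\in L,\ \|h\|_x\le1\}$.

Our *proximity measure* is the Newton decrement $\delta(x,w)=|w-x^\sharp|_x$. The *Newton step* for the target $w$ leads to $x^+=x-\Pi_x(w-x^\sharp)$, and $\|x^+-x\|_x=\delta(x,w)$. The *dual estimate* $s(x,w)=x^\sharp-\nabla^2F(x)(x^+-x)$ satisfies
$$s(x,w)\in w+L^\perp,\qquad\|s(x,w)-x^\sharp\|_x^*=\delta(x,w).\tag{3.1}$$

To pass from one target to the next, we follow the segment between them. The step rule is the one in [4], and the use of the Cauchy–Schwarz inequality to count steps follows [4, 17].

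**Algorithm 1.** (Following a segment)
*Given targets $w,w'$ and a strictly feasible $x$ with $\delta(x,w)\le0.01$.*

1. *Set $g=w'-w$ and $\theta=0$.*
2. *Repeat until $\theta=1$:*
   - *(a) set $\theta\leftarrow\min\{1,\ \theta+0.08/|g|_x\}$, where $0.08/0=\infty$;*
   - *(b) update $x$ by one Newton step for the target $w+\theta g$.*
3. *Output $x$.*

**Proposition 1.** *Algorithm 1 takes at most $1+17\sqrt{J(w,w')}$ Newton steps, each of local norm at most $0.09$. Its iterates are strictly feasible, and its output satisfies $\delta(x,w')\le0.01$.*

*Proof.* Write $w_\theta=w+\theta g$, and consider an iteration from $(\theta,x)$ to $(\theta^+,x^+)$. If $\delta(x,w_\theta)\le0.01$, then $\delta(x,w_{\theta^+})\le0.09$. By Lemma A.1(d), $x^+$ is strictly feasible and $\delta(x^+,w_{\theta^+})\le(0.09/0.91)^2<0.01$. This proves everything except the count.

The function $\gamma(\theta)=\langle g,x(w_\theta)\rangle$ is nonincreasing because $J\ge0$, and $\gamma(0)-\gamma(1)=J(w,w')$. In an iteration with $\theta^+<1$ we have $\theta^+-\theta=0.08/|g|_x$, so
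$$\langle g,x-x^+\rangle=\langle g,\Pi_x(w_\theta-x^\sharp)\rangle+(\theta^+-\theta)|g|_x^2\ge0.07\,|g|_x .$$
Lemma A.1(b,d) gives
$$\|x(w_\theta)-x\|_x\le\frac1{99},\qquad\|x(w_{\theta^+})-x^+\|_x\le\frac1{0.91\cdot99}<\frac1{90}.$$
Hence $\gamma(\theta)-\gamma(\theta^+)\ge0.048\,|g|_x$, and
$$(\theta^+-\theta)\bigl(\gamma(\theta)-\gamma(\theta^+)\bigr)\ge0.08\cdot0.048>17^{-2}.$$
Take square roots and sum over these iterations. By the Cauchy–Schwarz inequality, there are at most $17\sqrt{J(w,w')}$ of them. ∎

### 3.2. Choice of targets

**Definition 2** (Ladder). A *ladder* for a target $w$ is a sequence of targets $u_0=w,u_1,\dots,u_N=\hat x^\sharp$, with $N\ge1$, such that
$$v_k:=2u_k-u_{k+1}\in cl(K^\sharp)\qquad(0\le k<N).$$
Its *cost* is $N+S$, where $S=\sum_{k=0}^{N-1}\sqrt{H(v_k)}$.

Consecutive members of a ladder satisfy one of the two hypotheses of Lemma 2(1). Averaging supplies the other.

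**Algorithm 2.** (Target following along a ladder)
*Given a ladder $u_0,\dots,u_N$.*

1. *Set $w_0=u_0$ and $w_k=\frac12(w_{k-1}+u_k)$ for $k=1,\dots,N$.*
2. *Starting from $x=\hat x$, apply Algorithm 1 to each consecutive pair of targets in the list $\hat x^\sharp,w_N,w_{N-1},\dots,w_0$.*
3. *Output $x$.*

### 3.3. Analysis of algorithm

**Theorem 5.** *Algorithm 2 takes at most $N+1+153\,S$ Newton steps, and its output satisfies $\delta(x,u_0)\le0.01$.*

*Proof.* Put $\tilde w_0=u_0$ and $\tilde w_k=2w_{k-1}-w_k$ for $1\le k\le N$. Substituting the definitions gives, for $1\le k\le N$,
$$2w_k-w_{k-1}=u_k,\qquad u_{k-1}=\tfrac12(v_{k-1}+u_k),\qquad\tilde w_k=\tfrac12(v_{k-1}+\tilde w_{k-1}).\tag{3.2}$$
By induction, every $\tilde w_k$ lies in $cl(K^\sharp)$. Also $2w_N-\hat x^\sharp=w_{N-1}$. Lemma 2 therefore yields
$$J(w_N,\hat x^\sharp)\le H(w_{N-1}),\qquad J(w_k,w_{k-1})\le H(u_k)+H(\tilde w_k).$$

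By (3.2), each $u_k$, and hence each $w_k$, is a convex combination of $v_0,\dots,v_{N-1}$ and $\hat x^\sharp$. Lemma 1 then gives $H(w_{N-1})\le S^2$ and $H(\tilde w_0)\le S^2$.

Let $U=\sum_{k=0}^N\sqrt{H(u_k)}$ and $V=\sum_{k=1}^N\sqrt{H(\tilde w_k)}$. Convexity implies
$$\sqrt{H\bigl(\tfrac12(a+a')\bigr)}\le\frac{\sqrt{H(a)}+\sqrt{H(a')}}{\sqrt2}.$$
Apply this to the last two identities in (3.2) and sum over $k$. Since $H(u_N)=0$, we get $\sqrt2\,U\le S+U$ and $\sqrt2\,V\le2S+V$. The sum of $\sqrt J$ over the $N+1$ segments is thus at most
$$S+U+V\le\Bigl(1+\frac3{\sqrt2-1}\Bigr)S\le9S.$$
Proposition 1 completes the proof. ∎

**Corollary 1.** *Given $\bar\mu>0$ and a ladder of cost $C$ for $\hat s/\bar\mu$, a $(\hat\mu,\beta)$-center can be found in*
$$O\bigl(C+\sqrt\nu\,\bigl\lceil|\log_2(\bar\mu/\hat\mu)|\bigr\rceil\bigr)$$
*Newton steps, each of local norm at most $0.09$.*

*Proof.* Run Algorithm 2. Then use Algorithm 1 to move from $\hat s/\bar\mu$ to $\hat s/\hat\mu$ in $\lceil|\log_2(\bar\mu/\hat\mu)|\rceil$ segments, each of which rescales the target by a factor in $[\frac12,2]$. By Lemma 2(3) and the symmetry of $J$, each segment takes at most $1+17\sqrt\nu$ steps.

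By Lemma A.1(d), $O(1)$ further Newton steps give $\delta(x,\hat s/\hat\mu)\le\beta$. Put $s=\hat\mu\,s(x,\hat s/\hat\mu)$. By (3.1) and Lemma A.1(b), $(x,s)$ is a $(\hat\mu,\beta)$-center. ∎

## 4. Finding analytic centers

### 4.1. General cones

*Proof of Theorem 1(a).* Pairing $\hat s-\underline\lambda\hat x^\sharp$ with $\hat x$ shows that $\underline\lambda\le\mu$. Let $N=\lceil\log_2(2\mu/\underline\lambda)\rceil$, $u_0=\hat s/\mu$, and $u_k=2^{k-N}\hat x^\sharp$ for $1\le k\le N$. Then
$$v_0=2(\hat s/\mu-2^{-N}\hat x^\sharp)\in cl(K^\sharp),\qquad v_k=0\quad(1\le k<N).$$
Lemma 1 gives $H(v_k)\le3\nu$ for all $k$, so this ladder has cost $O(N\sqrt\nu)$. Apply Corollary 1 with $\bar\mu=\mu$. ∎

For part (b), we impose the upper bound $2\hat x+t\hat s^\flat-x\in K$ on the iterates and relax it gradually.

*Proof of Theorem 1(b).* Dividing $b$, $\hat s$ and $\hat\mu$ by $\mu$ changes neither the task nor the bound. We may therefore assume $\mu=1$.

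*An auxiliary program.* Consider the cone $K\times K$ with the barrier $F_2(x,x')=F(x)+F(x')$, of parameter $2\nu$. Take the starting point $X_0=(\hat x,\hat x)$ and the subspace
$$L_2=\{(h,\ t\hat s^\flat-h):h\in L,\ t\in\mathbb R\}.$$
A point $(x,x')$ of $X_0+L_2$ has $x\in\hat x+L$ and $x+x'=2\hat x+t\hat s^\flat$ for a unique $t$.

Let $\chi=\langle\hat x^\sharp,\hat s^\flat\rangle$. Monotonicity gives $0\le\langle\hat x^\sharp-\hat s,\hat s^\flat-\hat x\rangle=\chi-\nu$. For $k\in\mathbb Z$, put
$$\tau_k=2^k\nu/\chi,\qquad n_k=n(\tau_k),\qquad W_k=(\hat s,\hat s)/\tau_k .$$
Let $M\ge0$ be the index with $\frac12<\tau_M\le1$.

The inner product of $W_k$ with $(h,t\hat s^\flat-h)$ is $t\nu/\tau_k$, and that of $X_0^\sharp$ is $t\chi$. So $X_0$ is the center of $W_0$. We follow $W_0,\dots,W_M$ with Algorithm 1. Let $X_k$ be the center of $W_k$, let $t_k$ be its value of $t$, and put $J_k=J(W_{k-1},W_k)$.

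*Counting the steps.* Since $W_{k-1}=2W_k$, the minimality of $X_k$ gives
$$J_k=\langle W_k,X_k-X_{k-1}\rangle\le F_2(X_{k-1})-F_2(X_k).$$
By (2.1), $t_k\nu/\tau_k=\langle X_k^\sharp,X_k-X_0\rangle\le2\nu$, so $t_k\le2\tau_k$. The barrier $F$ is convex and decreases along directions in $K$. Therefore
$$F_2(X_k)\ge2F(\hat x+\tfrac12t_k\hat s^\flat)\ge2F(\hat x+\tau_k\hat s^\flat).$$
It follows that, for $1\le k\le M$,
$$\sum_{j=1}^kJ_j\le2\bigl(F(\hat x)-F(\hat x+\tau_k\hat s^\flat)\bigr)\le2\int_0^{\tau_k}n(t)\frac{dt}t\le2\sum_{j=-\infty}^kn_j.\tag{4.1}$$

Put $T=\sum_{j=-\infty}^M\sqrt{n_j}$. Since $n$ is nondecreasing and at most $\nu$,
$$T\le\sqrt\nu+\frac1{\log2}\int_0^1\sqrt{n(t)}\,\frac{dt}t .$$
Let $\alpha_k=n_k^{-1/2}$ for $1\le k\le M$, and $\alpha_{M+1}=0$. Multiply (4.1) by $\alpha_k-\alpha_{k+1}\ge0$ and sum over $k$. This gives
$$\sum_{j=1}^M\alpha_jJ_j\le2\sum_{j=-\infty}^M\alpha_{\max\{j,1\}}\,n_j\le2T.$$
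By the Cauchy–Schwarz inequality, $\sum_{j=1}^M\sqrt{J_j}\le\sqrt2\,T$.

To bound $M$, let $\psi(\tau)=\langle(\hat x+\tau\hat s^\flat)^\sharp,\hat s^\flat\rangle$. Lemma A.1(c) gives $-\psi'\le\psi^2$. Hence $1/\psi(\tau)\le1/\chi+\tau\le2\tau$ for $\tau\ge\tau_0$. So $n_j\ge\frac12$ for $j\ge0$, and $M\le\sqrt2\,T$. By Proposition 1, this phase takes $O(T)$ steps.

*Returning to the original program.* Let $(x,x')$ be the last iterate, with $x+x'=2\hat x+t\hat s^\flat$. Let $(q,q')$ be its dual estimate for $W_M$. By (3.1) and Lemma A.1(a,b),
$$q-q'\in L^\perp,\qquad\langle q',\hat s^\flat\rangle=\nu/\tau_M\le2\nu,$$
$$q-\tfrac12x^\sharp\in K^\sharp,\qquad q'\in K^\sharp,\qquad\langle q,x\rangle\le2\nu,\qquad\langle q',x'\rangle\le2\nu .$$
Thus $t\nu/\tau_M=\langle q,x-\hat x\rangle+\langle q',x'-\hat x\rangle\le4\nu$, so $t\le4$. Consequently
$$\langle\hat s,x\rangle\le\langle\hat s,x+x'\rangle=(2+t)\nu\le6\nu.$$

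For $h\in cl(K)$, Lemma A.1(b,c) at the point $\hat s^\flat$ shows that $\langle\hat s,h\rangle\hat s^\flat-h\in cl(K)$. Pairing with $q'$ gives $\langle q',h\rangle\le2\nu\langle\hat s,h\rangle$. In other words, $\hat s-q'/(2\nu)\in cl(K^\sharp)$.

The vector $s=\hat s+(q-q')/(2\nu)$ is therefore strictly feasible for (1.1b), with
$$s-\frac{x^\sharp}{4\nu}\in K^\sharp,\qquad\frac1{4\nu}\le\frac{\langle x,s\rangle}\nu\le7 .$$
Apply part (a) to $(x,s)$ with $\underline\lambda=1/(4\nu)$. It finishes in $O(\sqrt\nu(\log2\nu+|\log\hat\mu|))$ further steps. ∎

### 4.2. Symmetric and hyperbolicity cones

For the rest of Section 4 we are in the hyperbolic setting. Put $\bar x=\hat\mu\hat s^\flat$, so that $\bar x^\sharp=\hat s/\hat\mu$. For $0\le\tau\le1$, let
$$z(\tau)=(1-\tau)\hat x+\tau\bar x,\qquad\zeta_i(\tau)=1-\tau+\tau/\xi_i .$$

**Lemma 3.**

1. *We have*
$$\langle z(\tau)^\sharp,\hat x\rangle=\sum_i\frac1{\zeta_i(\tau)},\qquad\|\bar x-\hat x\|_{z(\tau)}^2=\sum_i\Bigl(\frac{1-\xi_i}{\xi_i+\tau(1-\xi_i)}\Bigr)^2 .$$
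2. *Let $v=\sum_j\gamma_jz(\tau_j)^\sharp$ be a finite real linear combination, and put $\omega_i=\sum_j\gamma_j/\zeta_i(\tau_j)$. If all $\omega_i\ge0$, then $v\in cl(K^\sharp)$ and $H(v)\le\sum_i(1-\sqrt{\omega_i})^2$.*

*Proof.* Fix $x\in K$, and use Theorem A.2 to represent $(\hat x,\bar x,x)$ by positive definite matrices $(I,\bar X,X)$. The roots of $t\mapsto\det(I-t\bar X)$ are the $\xi_i$. After an orthogonal change of basis, $\bar X=\operatorname{Diag}(1/\xi_i)$, and $z(\tau)$ is represented by $\operatorname{Diag}(\zeta_i(\tau))$. Statement 1 now follows from (A.1).

Also by (A.1), $\langle v,x\rangle=\sum_i\omega_iX_{ii}\ge0$. Using (2.2) and $(X^{-1})_{ii}\ge1/X_{ii}$, we get
$$\langle v-x^\sharp,\hat x-x\rangle=\sum_i\bigl(1+\omega_i-\omega_iX_{ii}-(X^{-1})_{ii}\bigr)\le\sum_i\bigl(1+\omega_i-2\sqrt{\omega_i}\bigr).$$
Since $x\in K$ was arbitrary, statement 2 follows. ∎

We build a ladder by repeatedly halving the segment from $\bar x$ to $\hat x$.

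**Proposition 2.** *Let $N\ge2$ be least with $2^{1-N}\le\xi_1$. Then*
$$u_k=z(2^{-k})^\sharp\quad(0\le k<N),\qquad u_N=\hat x^\sharp$$
*is a ladder for $\hat s/\hat\mu$, with $N\le3+2\Gamma_1$ and $S\le3\Gamma_1+58\eta$.*

*Proof.* We have $N\le2+\log^+(1/\xi_1)/\log2\le3+2\Gamma_1$.

Write $\zeta=\zeta_i(2^{-k})$, and note that $\zeta_i(2^{-k-1})=(1+\zeta)/2$. The numbers that Lemma 3 attaches to $v_k=2u_k-u_{k+1}$ are
$$\omega_{ki}=\frac2{\zeta(1+\zeta)}\quad(k\le N-2),\qquad\omega_{ki}=\frac2\zeta-1\quad(k=N-1).$$
For $k=N-1$ we have $\zeta\le1+2^{1-N}/\xi_1\le2$. So all $\omega_{ki}$ are nonnegative, and the sequence is a ladder. Moreover $H(v_k)\le\sum_i\varepsilon_{ki}^2$, where $\varepsilon_{ki}=|1-\sqrt{\omega_{ki}}|$.

*The term $k=0$.* Here $\omega_{0i}=2\xi_i^2/(1+\xi_i)$. If $\xi_i\le1$, then $\xi_i^2\le\omega_{0i}\le1$, so $\varepsilon_{0i}\le1-\xi_i\le2(1-\sqrt{\xi_i})$. If $\xi_i\ge1$, then $\xi_i\le\omega_{0i}\le2\xi_i-1$, so
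$$\varepsilon_{0i}=\frac{\omega_{0i}-1}{1+\sqrt{\omega_{0i}}}\le2(\sqrt{\xi_i}-1).$$
Hence $\sqrt{H(v_0)}\le2\eta$.

*The terms $k\ge1$.* Put $\tau=2^{-k}\le\frac12$. For $k\le N-2$, the number $\sqrt{\omega_{ki}}$ lies between $1$ and $1/\zeta$. For $k=N-1$, we have $\varepsilon_{ki}\le|1-\omega_{ki}|=2|1-1/\zeta|$. In both cases,
$$\varepsilon_{ki}\le2\Bigl|1-\frac1\zeta\Bigr|=\frac{2\tau|1-\xi_i|}{(1-\tau)\xi_i+\tau}.$$
If $\xi_i\ge\frac12$, the denominator is at least $\xi_i/2$, and $(1+\sqrt{\xi_i})/\xi_i\le2+\sqrt2$. If $\xi_i<\frac12$, the denominator is at least $\max\{\xi_i,\tau\}$. Therefore
$$\varepsilon_{ki}\le\begin{cases}14\cdot2^{-k}\,|1-\sqrt{\xi_i}|&\text{if }\xi_i\ge\frac12,\\[2pt]2\min\{1,2^{-k}/\xi_i\}&\text{if }\xi_i<\frac12 .\end{cases}$$

Let $l$ be the number of $\xi_i$ below $\frac12$. A vector with entries $d_1\ge\dots\ge d_l\ge0$ is a nonnegative combination of the indicator vectors of $\{1,\dots,j\}$, $j\le l$. The triangle inequality then gives
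$$\|d\|_2\le\sum_id_i(\sqrt i-\sqrt{i-1})\le\sum_i\frac{d_i}{\sqrt i}.$$
We apply this with $d_i=\min\{1,2^{-k}/\xi_i\}$. For $i\le l$ we also have
$$\sum_{k\ge1}\min\{1,2^{-k}/\xi_i\}\le\log_2\frac1{2\xi_i}+3.$$
Summing over $k$, we obtain
$$S\le2\eta+14\eta+2\sum_{i=1}^l\frac1{\sqrt i}\Bigl(\log_2\frac1{2\xi_i}+3\Bigr)\le16\eta+3\Gamma_1+12\sqrt l .$$
Finally, $\eta\ge(1-2^{-1/2})\sqrt l$, so $12\sqrt l\le42\eta$. ∎

*Proof of Theorem 2.* Let $R=\mu/\hat\mu$. If $R\le4$, then $\eta/\sqrt r\le\sqrt5$ by (1.4). Since $\log(1+t)\ge t/2$ on $[0,\sqrt5]$, we get $\eta\le2\Gamma_2$. The result follows from Proposition 2 and Corollary 1 with $\bar\mu=\hat\mu$.

If $R>4$, apply Proposition 2 with $\mu$ in place of $\hat\mu$. This replaces $\Gamma_1$ by a number at most $\Gamma_1+2\sqrt r\log R$, and $\eta$ by a number at most $\sqrt{2r}$. Corollary 1 with $\bar\mu=\mu$ gives $O(\Gamma_1+\sqrt r\log R)$ steps. By (1.4), $\sqrt r\log R\le2\Gamma_2$. ∎

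The corresponding bound for reducing the duality gap sharpens [3, Corollary 2]. Only eigenvalues below $\varepsilon\mu$ contribute to its first term.

**Corollary 2.** *In the hyperbolic setting, given $\hat s^\flat$ and $\varepsilon\in(0,1)$, a strictly feasible pair with $\langle x,s\rangle\le\varepsilon\langle\hat x,\hat s\rangle$ can be found in*
$$O\Bigl(\sum_{i=1}^r\frac1{\sqrt i}\log^+\frac{\varepsilon\mu}{\lambda_i}+\sqrt r\log\frac2\varepsilon\Bigr)$$
*Newton steps.*

*Proof.* A $(\hat\mu,\beta)$-center has $\langle x,s\rangle\le\hat\mu(r+\beta\sqrt r)\le2r\hat\mu$. Use Theorem 2 and (1.4) with $\hat\mu=\varepsilon\mu/2$ and $\beta=\frac12$. ∎

### 4.3. Lower bounds

As in [18], we bound the number of short steps from below by a Riemannian length. For $x,x'\in K$, let
$$\ell(x,x')=\int_0^1\|x'-x\|_{x+t(x'-x)}\,dt$$
be the length of the segment between them.

*Proof of Theorem 3.* We may assume $\Gamma>0$. Put $w=\hat s/\hat\mu$, and call $x\in K$ *admissible* if $\langle w-x^\sharp,\hat x-x\rangle=0$.

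For an admissible $x\ne\hat x$, consider the program with $m=1$, $c=\hat x$, $a_1=x-\hat x$ and $b_1=\langle a_1,\hat s\rangle$. The pair $(\hat x,\hat s)$ is strictly feasible for it, and $x(w)=x$ by (2.1).

Let $x^0,\dots,x^M$ be as in the theorem. Lemma A.1(b) gives $\ell(x^k,x^{k+1})\le\log\frac1{1-\kappa}$. Since $\delta(x^M,w)\le\beta$, the Cauchy–Schwarz inequality and Lemma A.1(d) give
$$\ell(x^M,x)^2\le\langle(x^M)^\sharp-x^\sharp,\ x-x^M\rangle=\langle(x^M)^\sharp-w,\ x-x^M\rangle\le\frac{\beta^2}{1-\beta}.$$
All these points lie on one line, so the polygonal path $x^0,\dots,x^M,x$ covers the segment from $\hat x$ to $x$. Hence
$$\ell(\hat x,x)\le M\log\frac1{1-\kappa}+\frac\beta{\sqrt{1-\beta}} .$$
We have $\max\{\Gamma_1/8,\Gamma_2/2\}\ge\Gamma/10$. It therefore suffices to find one admissible point with $\ell(\hat x,x)\ge\Gamma_1/8$ and one with $\ell(\hat x,x)\ge\Gamma_2/2$.

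*The first point.* The point $\bar x$ is admissible because $\bar x^\sharp=w$. If $\xi_i\le\tau\le\frac12$, then
$$\frac{1-\xi_i}{\xi_i+\tau(1-\xi_i)}\ge\frac1{4\tau}.$$
By Lemma 3(1), identity (1.3) and $\sqrt i-\sqrt{i-1}\ge1/(2\sqrt i)$,
$$\ell(\hat x,\bar x)\ge\frac14\int_0^{1/2}\sqrt{\#\{i:\xi_i\le\tau\}}\,\frac{d\tau}\tau\ge\frac{\Gamma_1}8 .$$

*The second point.* Let $z=z(\frac12)$. Using Lemma 3(1), put
$$P=\langle z^\sharp,\hat x\rangle=\sum_i\frac{2\xi_i}{1+\xi_i}\le2r,\qquad Q=r+\langle w,\hat x\rangle=\sum_i(1+\xi_i).$$
Then $\langle w,z\rangle=Q/2$, and
$$Q-2P=\sum_i\frac{(1-\xi_i)^2}{1+\xi_i}\ge\eta^2.$$
By (2.2), a multiple $\alpha z$ with $\alpha>0$ is admissible exactly when $Q-\alpha Q/2-P/\alpha=0$. The solutions are $\alpha=1\pm\rho$, where $\rho=\sqrt{1-2P/Q}<1$. Note that
$$\frac{\rho^2}{1-\rho^2}=\frac{Q-2P}{2P}\ge\frac{\eta^2}{4r}.$$

The values of $F$ at $(1\pm\rho)z$ differ by $r\log\frac{1+\rho}{1-\rho}$. At one of these two points, say $x$, the value of $F$ differs from $F(\hat x)$ by at least half this amount. Since $\nabla F$ has dual local norm $\sqrt r$ everywhere,
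$$\ell(\hat x,x)\ge\frac{\sqrt r}2\log\frac{1+\rho}{1-\rho}=\sqrt r\log\frac{1+\rho}{\sqrt{1-\rho^2}}\ge\sqrt r\log\Bigl(1+\frac\eta{2\sqrt r}\Bigr)\ge\frac{\Gamma_2}2 .\qquad∎$$

*Proof of Theorem 4.* Write $G=(\sum_i\log^2\xi_i)^{1/2}$. We first show that $G\le D$.

By Lemma A.1(a), the map $s\mapsto\hat\mu s^\flat$ is a Riemannian isometry from $K^\sharp$ to $K$. It sends $\hat s$ to $\bar x$ and $s^*$ to $x^*$. The distance from $\hat x$ to $\bar x$ is therefore at most $D$.

For $x\in K$, let $\phi(x)$ be the Euclidean norm of the vector of logarithms of the roots of $t\mapsto p(x-t\bar x)$. Then $\phi(\bar x)=0$ and $\phi(\hat x)=G$. Given $x,x'\in K$, represent $(\bar x,x,x')$ by $(I,X,X')$ as in Theorem A.2. By (A.2), $\phi(x)$ and $\phi(x')$ are the distances from $I$ to $X$ and to $X'$. By (A.1), $\ell(x,x')$ is the length of the segment from $X$ to $X'$. Hence $|\phi(x)-\phi(x')|\le\ell(x,x')$. The Riemannian distance in $K$ is the infimum of the lengths of polygonal paths, so $G\le D$.

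The Cauchy–Schwarz inequality now gives
$$\Gamma_1\le\Bigl(\sum_{i=1}^r\frac1i\Bigr)^{1/2}G\le\sqrt{1+\log r}\,D.$$

For $\Gamma_2$, put $B=\lambda_r/\mu\ge1$ and $R=\mu/\hat\mu$. If $R\le4$, then $\xi_i\le4B$, so
$$|\sqrt{\xi_i}-1|\le\tfrac12\max\{1,\sqrt{\xi_i}\}\,|\log\xi_i|\le\sqrt B\,|\log\xi_i|.$$
Thus $\Gamma_2\le\eta\le\sqrt B\,G$.

Suppose instead that $R>4$. The eigenvalues below $\mu/2$ sum to at most $r\mu/2$, so at least $r/(2B)$ eigenvalues are at least $\mu/2$. Each of these has $\log\xi_i\ge\log(R/2)\ge\frac12\log R$. By (1.4),
$$\Gamma_2\le\sqrt r\log\bigl(1+\sqrt{1+R}\bigr)\le\sqrt r\log R\le2\sqrt{2B}\,G\le3\sqrt B\,D .\qquad∎$$

## 5. Conclusion

Taking cost vectors as targets reduces the analysis of target following to estimates of one convex function, the defect, which does not depend on the linear constraints. For symmetric and hyperbolicity cones with their standard barriers, this gives the exact order of the worst-case feasible short-step complexity for each starting pair. For general cones we have proved upper bounds only, and a matching lower bound for each pair is open. It is also open whether some method with comparable work per step can avoid the factor $\sqrt{\lambda_r/\mu}$ in Theorem 4.

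## Appendix A. Barriers and hyperbolic polynomials

### A.1. Self-concordant barriers

The barrier $F$ is a convex $C^3$ function on $K$ that tends to infinity at the boundary. It satisfies $|D^3F(x)[h,h,h]|\le2\|h\|_x^3$ and $F(tx)=F(x)-\nu\log t$. Its conjugate is $F^\sharp(s)=\sup_{x\in K}\{-\langle s,x\rangle-F(x)\}$. The following facts are standard; see [16, Chapter 2] and [14, Chapter 5].

**Lemma A.1.** *We have $\nu\ge1$, and the following hold for $x\in K$.*

*(a) The conjugate $F^\sharp$ is a barrier of the same kind for $K^\sharp$, with $s^\flat=-\nabla F^\sharp(s)$ and $\nabla^2F^\sharp(x^\sharp)=\nabla^2F(x)^{-1}$. For $t>0$, $(tx)^\sharp=x^\sharp/t$ and $\|th\|_{tx}=\|h\|_x$. Also $\langle x^\sharp,x\rangle=\nu$ and $\|x\|_x=\|x^\sharp\|_x^*=\sqrt\nu$.*

*(b) If $\rho=\|x'-x\|_x<1$, then $x'\in K$ and $(1-\rho)\|h\|_x\le\|h\|_{x'}\le\|h\|_x/(1-\rho)$ for all $h$. If $\|s-x^\sharp\|_x^*<1$, then $s\in K^\sharp$.*

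*(c) If $h\in cl(K)$, then $\|h\|_x\le\langle x^\sharp,h\rangle$.*

*(d) Every target $w$ has a unique center. If $x$ is strictly feasible and $\delta=\delta(x,w)<1$, then the Newton iterate $x^+$ is strictly feasible, and*
$$\|x-x(w)\|_x\le\frac\delta{1-\delta},\qquad\delta(x^+,w)\le\Bigl(\frac\delta{1-\delta}\Bigr)^2 .$$

### A.2. Hyperbolic polynomials

A real homogeneous polynomial $p$ of degree $r$ is *hyperbolic* in a direction $e$ if $p(e)>0$ and $t\mapsto p(x-te)$ has only real roots for every $x$. Its *hyperbolicity cone* $K$ consists of those $x$ for which all the roots are positive.

L. Gårding [7] proved that $K$ is convex, and that $p$ is hyperbolic in every direction of $K$, with the same cone. O. Güler [8] proved that $-\log p$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter $r$.

The next theorem is the Lax conjecture, deduced by A. S. Lewis, P. A. Parrilo and M. V. Ramana [12] from the work of J. W. Helton and V. Vinnikov [9]. We state it for the ternary form $p(t_0e+t_1x+t_2x')$.

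**Theorem A.2.** *For $e\in K$ and any vectors $x,x'$, there are real symmetric $r\times r$ matrices $X,X'$ such that, for all real $t_0,t_1,t_2$,*
$$p(t_0e+t_1x+t_2x')=p(e)\det(t_0I+t_1X+t_2X').$$

We say that $t_0I+t_1X+t_2X'$ *represents* $t_0e+t_1x+t_2x'$. Such a vector lies in $K$ exactly when its matrix is positive definite. If $Z$ and $Y$ represent $z\in K$ and $h$, then differentiating the logarithm of the identity gives
$$\langle z^\sharp,h\rangle=\operatorname{tr}(Z^{-1}Y),\qquad\|h\|_z^2=\operatorname{tr}(Z^{-1}YZ^{-1}Y).\tag{A.1}$$

The second expression defines the standard Riemannian metric on positive definite matrices. In this metric [1, Theorem 6.1.6],
$$\operatorname{dist}(I,X)=\|\log X\|_F.\tag{A.2}$$
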